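# Accumulation Points of a Safeguarded Semismooth Newton Method for Nonlinear Complementarity Problems: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Izmailov, Uskov and Yan Zhibai established a global convergence theorem for a linesearch semismooth Newton method, safeguarded by gradient steps, for the Fischer–Burmeister reformulation of a complementarity problem with a continuously differentiable mapping. The theorem says that terminal points and accumulation points of the iterates are stationary for the squared residual, and that the residual tends to zero if Newton steps are taken along some convergent subsequence. We give a short self-contained proof under the same assumptions. One elementary inequality holds for Newton and gradient steps alike, and both asymptotic assertions follow by taking two successive limits in it.

**Keywords:** nonlinear complementarity problem, Fischer–Burmeister function, semismooth Newton method, linesearch, global convergence

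## 1. INTRODUCTION

Given a continuously differentiable mapping $F:\mathbb R^p\to\mathbb R^p$, the nonlinear complementarity problem (NCP) asks for a point $u\in\mathbb R^p$ such that

$$u\ge 0,\quad F(u)\ge 0,\quad \langle u,\,F(u)\rangle=0. \tag{1.1}$$

All inner products and norms below are Euclidean. The Fischer–Burmeister function [4]

$$\psi(a,\,b)=a+b-\sqrt{a^2+b^2}$$

vanishes exactly when $a\ge0$, $b\ge0$ and $ab=0$. The solutions of (1.1) are therefore the zeros of the mapping $\Phi:\mathbb R^p\to\mathbb R^p$ with components

$$\Phi_i(u)=\psi(u_i,\,F_i(u)),\quad i=1,\ldots,p. \tag{1.2}$$

A well-known way to find these zeros combines semismooth Newton steps for $\Phi$ with gradient steps for $\|\Phi(\cdot)\|^2$; see [2]. The variant studied here is [7, Algorithm 3.2], in which Newton steps are tested on the residual $\|\Phi(\cdot)\|$ itself. Its counterpart for smooth equations is [5, Algorithm 3.1]. Our purpose is to prove its global convergence theorem, [7, Theorem 3.1], by a simpler argument. The linesearch analysis treats the two kinds of steps together. It needs neither the mean-value theorem nor any information on the limiting behavior of the stepsizes, and it invokes no convergence result for descent methods.

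Section 2 derives the required properties of the squared residual from the definitions. Section 3 states the algorithm, proves the theorem, and compares the argument with earlier ones.

## 2. FISCHER–BURMEISTER MERIT FUNCTION AND ITS GRADIENT

Let $\mathcal S_\Phi$ be the set of points at which $\Phi$ is differentiable. The $B$-differential $\partial_B\Phi(u)$ consists of all limits of sequences $\{\Phi'(u^j)\}$ with $u^j\in\mathcal S_\Phi$ and $u^j\to u$. Its convex hull is Clarke's generalized Jacobian $\partial\Phi(u)$; see, e.g., [6, Section 1.4.1]. These sets are nonempty: $\Phi$ is locally Lipschitz-continuous, so it is differentiable almost everywhere by Rademacher's theorem, and its Jacobians are locally bounded.

The merit function $\varphi(u)=\|\Phi(u)\|^2$ is continuously differentiable on $\mathbb R^p$, and

$$\varphi'(u)=2J^\top\Phi(u)\quad\forall\,u\in\mathbb R^p,\ \forall\,J\in\partial\Phi(u). \tag{2.1}$$

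These facts are known (see [3] and [6, Proposition 5.5]), and they can be verified without nonsmooth calculus as follows.

The function $\psi$ vanishes at the origin, is smooth elsewhere, and is Lipschitz-continuous with constant $L=1+\sqrt2$. Hence, for $z\in\mathbb R^2\setminus\{0\}$,

$$\psi^2(z)\le L^2\|z\|^2,\qquad \|(\psi^2)'(z)\|=2|\psi(z)|\,\|\psi'(z)\|\le 2L^2\|z\|.$$

The first bound gives $(\psi^2)'(0)=0$, and the second gives continuity of $(\psi^2)'$ at $0$. Thus $\psi^2$ is continuously differentiable, and so is $\varphi(u)=\sum_{i=1}^p\psi^2(u_i,\,F_i(u))$.

For $u\in\mathcal S_\Phi$ and $J=\Phi'(u)$, the equality in (2.1) is the ordinary chain rule. By continuity of $\varphi'$ and $\Phi$, it extends to every $u$ and every $J\in\partial_B\Phi(u)$. It is preserved under convex combinations of the matrices $J$, which proves (2.1).

## 3. SAFEGUARDED SEMISMOOTH NEWTON METHOD AND ITS ACCUMULATION POINTS

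The following is [7, Algorithm 3.2], with backtracking described as the choice of the largest admissible trial stepsize.

**Algorithm 3.1:**
Fix $C>0$, $q>0$ and $\sigma,\theta\in(0,1)$, and let $T=\{1,\theta,\theta^2,\ldots\}$. Starting from $u^0\in\mathbb R^p$, do the following for $k=0,1,\ldots$

1. Terminate if $\Phi(u^k)=0$.
2. Select $J_k\in\partial_B\Phi(u^k)$, and try to solve the equation $\Phi(u^k)+J_kv=0$. If this produces a solution $v^k$ with
$$\|v^k\|\le\max\{C,\,\|\Phi(u^k)\|^{-q}\}, \tag{3.1}$$
perform Step 3. Otherwise, perform Step 4.
3. (Newton iteration.) Let $\tau_k$ be the largest $\tau\in T$ such that
$$\|\Phi(u^k+\tau v^k)\|\le(1-\sigma\tau)\|\Phi(u^k)\|, \tag{3.2}$$
and proceed to Step 5.
4. (Gradient iteration.) Put $v^k=-2J_k^\top\Phi(u^k)$, and terminate if $v^k=0$. Otherwise, let $\tau_k$ be the largest $\tau\in T$ such that
$$\varphi(u^k+\tau v^k)\le\varphi(u^k)-\sigma\tau\|v^k\|^2. \tag{3.3}$$
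5. Put $u^{k+1}=u^k+\tau_kv^k$.

The two stepsize tests have a common form. At an iteration where the algorithm does not terminate, (2.1) gives

$$d_k:=-\langle\varphi'(u^k),\,v^k\rangle=\begin{cases}2\varphi(u^k)&\text{for a Newton iteration},\\ \|\varphi'(u^k)\|^2=\|v^k\|^2&\text{for a gradient iteration},\end{cases} \tag{3.4}$$

so $d_k>0$. After squaring (3.2), the test in use at $\tau\in T$ reads

$$\varphi(u^k)-\varphi(u^k+\tau v^k)\ge c\,\tau d_k, \tag{3.5}$$

with $c=\sigma(1-\sigma\tau/2)$ for (3.2), and $c=\sigma$ for (3.3). We will only use the bounds $\sigma/2\le c\le\sigma$.

**Theorem 3.1** ([7, Theorem 3.1])**:**
*Suppose that $F:\mathbb R^p\to\mathbb R^p$ is continuously differentiable, $\Phi$ is given by (1.2), and $u^0\in\mathbb R^p$ is arbitrary.*

*Then Algorithm 3.1 either terminates at an iterate $\bar u=u^k$ satisfying*

$$J^\top\Phi(\bar u)=0\quad\forall\,J\in\partial\Phi(\bar u), \tag{3.6}$$

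*or produces an infinite sequence $\{u^k\}$, each of whose accumulation points $\bar u$ satisfies (3.6).*

*If, in the latter case, there is a convergent subsequence $\{u^{k_j}\}$ such that every iteration $k_j$ is a Newton iteration, then $\Phi(u^k)\to0$ as $k\to\infty$, and every accumulation point of $\{u^k\}$ solves NCP (1.1).*

*Proof*

By (2.1), condition (3.6) means that $\varphi'(\bar u)=0$, and this holds at termination in Step 1 or Step 4. Each linesearch is finite: as $\tau\to0$, the left-hand side of (3.5) divided by $\tau$ tends to $d_k>\sigma d_k$. We may thus assume that $\{u^k\}$ is infinite. By (3.5), $\{\varphi(u^k)\}$ decreases to some $\varphi_*\ge0$. If $\varphi_*=0$, then $\Phi(u^k)\to0$, every accumulation point is a zero of $\Phi$, and all the assertions hold. So let $\varphi_*>0$.

For every $k$ and every $\tau\in T$, whether or not the algorithm tries this value,

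$$\min\left\{\frac\sigma2\,d_k,\ \ \frac{\varphi(u^k)-\varphi(u^k+\tau v^k)}{\tau}-\sigma d_k\right\}\le\frac{\varphi(u^k)-\varphi(u^{k+1})}{\tau}. \tag{3.7}$$

Indeed, if $\tau$ satisfies (3.5), then $\tau_k\ge\tau$, and so $\varphi(u^k)-\varphi(u^{k+1})\ge\sigma\tau_kd_k/2\ge\sigma\tau d_k/2$. If $\tau$ violates (3.5), the second entry of the minimum is negative, while the right-hand side is positive.

Take any subsequence $\{u^{k_j}\}$ converging to a point $\bar u$. The directions $v^{k_j}$ are bounded: the Newton ones by $\max\{C,\,\varphi_*^{-q/2}\}$, according to (3.1), and the gradient ones by continuity of $\varphi'$. After thinning the subsequence, we have $v^{k_j}\to\bar v$ for some $\bar v$, and hence $d_{k_j}\to\bar d:=-\langle\varphi'(\bar u),\,\bar v\rangle\ge0$.

Put $k=k_j$ in (3.7), and let $j\to\infty$ with $\tau$ fixed. The right-hand side tends to zero, so

$$\min\left\{\frac\sigma2\,\bar d,\ \ \frac{\varphi(\bar u)-\varphi(\bar u+\tau\bar v)}{\tau}-\sigma\bar d\right\}\le0\quad\forall\,\tau\in T.$$

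Letting $\tau\to0$ now gives $\min\{\sigma\bar d/2,\ (1-\sigma)\bar d\}\le0$. Therefore $\bar d=0$.

By (3.4), every Newton iteration has $d_k\ge2\varphi_*>0$. Since $d_{k_j}\to0$, all but finitely many iterations $k_j$ are gradient iterations, and thus $\|\varphi'(\bar u)\|^2=\lim_{j\to\infty}d_{k_j}=0$. This proves (3.6). We have also shown that, when $\varphi_*>0$, every convergent subsequence contains gradient iterations. The hypothesis of the last assertion therefore forces $\varphi_*=0$, the case already settled. □

For comparison, the proof in [7] separates Newton subsequences from gradient subsequences, and refers to [1] for the latter. For the former, it distinguishes whether the stepsizes tend to zero, and then whether the directions are bounded, and it applies the mean-value theorem at the last rejected stepsize.

That last device is also the basis of the standard proof for the Armijo rule; see [1, Proposition 1.2.1], or [10, Theorem 2.2.5] for a recent account. It is needed there because the base point and the trial stepsize move to their limits simultaneously. In (3.7), the accepted stepsize enters only through $\varphi(u^{k+1})$, and $\tau$ is a free parameter. The limits can then be taken one after the other, and the second is just the definition of a directional derivative at $\bar u$.

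Another classical route first shows that the stepsizes, or the decreases of the merit function, are bounded away from zero near each nonstationary point, and then derives a contradiction. This is the approach of Polak [8], which is related to Zangwill's theory of closed algorithmic maps [11]; see also [9, Lemma 3.1]. It is the closest antecedent of the proof above, and the idea of holding a trial stepsize fixed and using continuity comes from it. Inequality (3.7) expresses that idea in a form valid at every iteration, so no neighborhood or local stepsize bound has to be constructed. Stating it in terms of $d_k$ makes both asymptotic assertions follow from the single equality $\bar d=0$.

## 4. CONCLUDING REMARKS

We have obtained [7, Theorem 3.1], under its original assumptions, from the gradient formula (2.1) and inequality (3.7). The particular form of $\Phi$ served only to identify its zeros, and to ensure that $\Phi$ is locally Lipschitz-continuous and $\|\Phi(\cdot)\|^2$ is continuously differentiable. The same proof therefore applies to any $\Phi:\mathbb R^p\to\mathbb R^p$ with these two properties, with solutions of (1.1) replaced by zeros of $\Phi$, and it allows $J_k$ to be any element of $\partial\Phi(u^k)$. In particular, it covers Algorithm 3.1 applied to any continuously differentiable equation, including the smooth reformulation of (1.1) in [7, Section 2].

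## REFERENCES

1. Bertsekas, D.P. (1999) *Nonlinear Programming*. 2nd edition. Belmont: Athena Scientific.
2. De Luca, T., Facchinei, F. & Kanzow, C. (1996) A semismooth equation approach to the solution of nonlinear complementarity problems. *Math. Program.*, **75**, 407–439.
3. Facchinei, F. & Soares, J. (1997) A new merit function for nonlinear complementarity problems and a related algorithm. *SIAM J. Optim.*, **7**, 225–247.
4. Fischer, A. (1992) A special Newton-type optimization method. *Optimization*, **24**, 269–284.
5. Fischer, A., Izmailov, A.F. & Solodov, M.V. (2021) Accelerating convergence of the globalized Newton method to critical solutions of nonlinear equations. *Comput. Optim. Appl.*, **78**, 273–286.
6. Izmailov, A.F. & Solodov, M.V. (2014) *Newton-Type Methods for Optimization and Variational Problems*. Cham: Springer.
7. Izmailov, A., Uskov, E. & Yan Zhibai (2023) Newton method vs. semismooth Newton method for singular solutions of nonlinear complementarity problems. *Adv. Syst. Sci. Appl.*, no. 3, 16–26.
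8. Polak, E. (1997) *Optimization: Algorithms and Consistent Approximations*. New York: Springer.
9. Truong, T.T. & Nguyen, T.H. (2018) Backtracking gradient descent method for general $C^1$ functions, with applications to Deep Learning. arXiv:1808.05160.
10. Weissmann, S. (2026) Introduction to stochastic gradient methods. arXiv:2606.03953.
11. Zangwill, W.I. (1969) *Nonlinear Programming: A Unified Approach*. Englewood Cliffs: Prentice-Hall.
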